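# A Short Convergence Proof for Training Linear SVM in the Primal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Do and Artières for their primal SVM algorithm. Evaluating two lower bounds at a single point shows that the inverse of the gap grows by at least $\lambda/8G^2$ per iteration. The proof solves no subproblem and needs no duality, averaging weights or recurrence lemma. It gives the original iteration count without its logarithmic term. That term is negative for small $\lambda$, and the count as printed can then be false. A supplement proves the printed count for every accuracy $\epsilon\le 0.79$, and an example refutes it for every $\epsilon\in[0.8,1)$.

## 1 Introduction

Learning a linear Support Vector Machine (SVM) amounts to minimizing a quadratic regularizer plus a non smooth convex risk. Cutting planes methods do so by refining a lower bound of the objective, and they stop when the gap between the best objective value and the minimum of this bound is small. Do and Artières [1] designed such a method with only three elementary lower bounds and an exact line search. Their main result, Theorem 3 of [1], is an explicit count, of order $1/\lambda\epsilon$, of the iterations needed to bring the gap down to $\epsilon$.

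Results of this kind have been proved in three ways. One may minimize the maximum of two lower bounds explicitly [1,2,3], or average the two bounds with well chosen weights [4,5,6,7]. More recent works compare the gap with the distance between successive minimizers [8,9]. This last route is the most direct, but the recurrence it produces is too weak to give the count of [1].

In this paper we modify the third route so that it becomes both shorter and strong enough. The proof rests on two ideas.

**One quantity, two bounds.** We compare the new lower bound with the objective at the *previous* minimizer, and we keep the quadratic term. The same quantity is then bounded both by the previous gap and by a multiple of the step length.

**Cancelling the step length.** These two bounds give a constant increase of the inverse gap in one line. All iterations are treated alike, whatever the size of the gap.

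Section 2 states the problem and compares the earlier proofs. Section 3 collects elementary facts on subgradients. Section 4 recalls the algorithm and proves the theorem. Section 5 shows where the printed count fails.

## 2 Preliminaries and Related Work

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, $i=1,\dots,N$, be the training examples, and let $\lambda>0$. The primal objective is

$$f(w)=\frac\lambda2\|w\|^2+R(w),\qquad R(w)=\frac1N\sum_{i=1}^N\max(0,1-y_i\langle x_i,w\rangle). \tag{1}$$

Throughout, $G>0$ bounds the norms of the subgradients of $R$. At iteration $t$ the algorithm holds a solution $w_t$ and a lower bound of $f$ with minimizer $\tilde w_t$ and minimum $v_t$. The gap is $\gamma_t=f(w_t)-v_t$. It starts at $\gamma_0=1$, so we take $0<\epsilon<1$. Theorem 3 of [1] asserts that the gap is at most $\epsilon$ after

$$T^*=\left\lceil \log_2\frac{\lambda}{4G^2}+\frac{8G^2}{\lambda\epsilon}-\frac{8G^2}{\lambda}\right\rceil \tag{2}$$

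iterations. In that paper the logarithm counts the iterations of an initial phase, so it should be replaced by zero when it is negative. Theorem 1 below implies the statement with this correction, for all values of the parameters. Theorem 2 treats the uncorrected formula.

The proof in [1] locates the minimum of the maximum of two quadratics, which requires two cases. It arrives at

$$\gamma_t\le\gamma_{t-1}-\frac{\gamma_{t-1}}2\min\Big(1,\frac{\lambda\gamma_{t-1}}{4G^2}\Big), \tag{3}$$

and then splits the run into two phases, the second being compared with a differential equation. Teo et al. [2] reach such a recurrence through the dual. Díaz and Grimmer [3] use the closed form solution of the two-plane problem.

The averaging proofs come from the Frank-Wolfe method, whose link with cutting planes and subgradient methods is developed in [4,5]. Liang [6, Proposition 2.3] gives a short primal version, and Freund and Grigas [7] give Frank-Wolfe bounds that take the initial gap into account. These proofs already avoid the logarithm. They require choosing a sequence of weights, bounding the averaged quadratic from below, and solving the resulting weighted recurrence.

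The closest works are those of Liang and Monteiro [8, Section 4] and of Liao and Zheng [9, Lemmas 2 and 3]. With $r=\|\tilde w_t-\tilde w_{t-1}\|$, their estimates read $v_t-v_{t-1}\ge\frac\lambda2r^2$ and $f(\tilde w_t)-v_t\le 2Gr$ in our setting. Together these give

$$\gamma_t\le\gamma_{t-1}-\frac{\lambda}{8G^2}\gamma_t^2. \tag{4}$$

A further argument extracts the rate $O(1/t)$ from (4), but (4) does not imply (2). Indeed, for $\lambda=8G^2$ the count (2) requires $\gamma_4\le1/4$, whereas equality in (4) gives the sequence $1,\ 0.618,\ 0.432,\ 0.326,\ 0.259$, to three decimals.

We keep the first of these two estimates and replace the second. Summing increments of an inverse error is itself a textbook device from the analysis of gradient descent [10]. Our contribution is the pair of inequalities (12), to which that device applies at once. No result of the works above is used in the proofs.

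## 3 Subgradients and Quadratic Lower Bounds

Let $a$ be a subgradient of $R$ at $u$. Adding the regularizer to the inequality $R(w)\ge R(u)+\langle a,w-u\rangle$ gives

$$f(w)\ge f(u)+\langle \lambda u+a,\,w-u\rangle+\frac\lambda2\|w-u\|^2\qquad\forall w. \tag{5}$$

The same computation applies to any function $g=\frac\lambda2\|\cdot\|^2+h$ with $h$ finite and convex. At the minimizer $u$ of $g$, the vector $-\lambda u$ is a subgradient of $h$, so

$$g(w)\ge g(u)+\frac\lambda2\|w-u\|^2\qquad\forall w. \tag{6}$$

We need one more standard fact, which is used implicitly in [1].

**Proposition 1.** *If $v+\frac\lambda2\|w-u\|^2\le f(w)$ for all $w$, then $\lambda\|u\|\le G$.*

*Proof.* Expanding the square gives $v-\lambda\langle u,w\rangle\le R(w)\le R(0)+G\|w\|$. Take $w=-\tau u$, divide by $\tau$, and let $\tau\to+\infty$. $\square$

## 4 Algorithm

Algorithm 1 is the method of [1]. We leave out its stopping test $\gamma_t<\epsilon$, which can only end the run once the required gap has been reached.

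> **Algorithm 1.** Start from $w_0=\tilde w_0=0$ and $v_0=0$. For $t=1,2,\dots$:
>
> 1. Build $g_t=\max(g_t^1,g_t^2,g_t^3)$ as in Section 4.1.
> 2. Set $\tilde w_t=\operatorname{argmin}_w g_t(w)$ and $v_t=g_t(\tilde w_t)$.
> 3. Let $w_t$ minimize $f$ over the points $w_{t-1}+\eta(\tilde w_t-w_{t-1})$, $\eta\ge0$.
> 4. Set $\gamma_t=f(w_t)-v_t$.

### 4.1 The Lower Bound

Let $a_t$ be a subgradient of $R$ at $\tilde w_{t-1}$, and let $s_t=\lambda\tilde w_{t-1}+a_t$. The first two pieces of $g_t$ are

$$g_t^1(w)=f(\tilde w_{t-1})+\langle s_t,w-\tilde w_{t-1}\rangle+\frac\lambda2\|w-\tilde w_{t-1}\|^2, \tag{7}$$

$$g_t^2(w)=v_{t-1}+\frac\lambda2\|w-\tilde w_{t-1}\|^2. \tag{8}$$

The first is the cutting plane bound (5). The second summarizes the past iterations, as in Kiwiel's aggregation [11].

The third piece is obtained from $f$ by linearizing the hinge terms that are differentiable at $w_{t-1}$. We use only that $g_t^3\le f$ and that $g_t^3-\frac\lambda2\|\cdot\|^2$ is convex. The quadratic program of [1] also keeps the approximate risk nonnegative. This replaces $g_t^3$ by $\max(g_t^3,\frac\lambda2\|\cdot\|^2)$, which has the same two properties.

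All the pieces lie below $f$. Indeed $g_1^2\le f$ because $R\ge0$, and if $g_t^2\le f$, then (6) gives $g_{t+1}^2\le g_t\le f$. In particular $\gamma_t\ge0$, and Proposition 1 applied to $g_t^2$ gives

$$\|s_t\|\le\lambda\|\tilde w_{t-1}\|+\|a_t\|\le 2G. \tag{9}$$

### 4.2 The Line Search

Every line search includes the values $\eta=0$ and $\eta=1$. Since also $w_0=\tilde w_0$, we have for all $t\ge1$

$$f(w_t)\le f(w_{t-1})\le f(\tilde w_{t-1}). \tag{10}$$

### 4.3 Convergence Analysis

**Theorem 1.** *For all $t\ge0$, Algorithm 1 satisfies $\gamma_t\le\big(1+\frac{\lambda t}{8G^2}\big)^{-1}$. Hence the gap is at most $\epsilon$ after $\big\lceil\frac{8G^2}{\lambda\epsilon}-\frac{8G^2}{\lambda}\big\rceil$ iterations.*

*Proof.* For $t\ge1$, let $r=\|\tilde w_t-\tilde w_{t-1}\|$ and $\delta=\frac\lambda2r^2$. Since $v_t=g_t(\tilde w_t)$, evaluating (8) and (7) at $\tilde w_t$ gives

$$v_t\ge v_{t-1}+\delta,\qquad v_t\ge f(\tilde w_{t-1})-\|s_t\|\,r+\delta. \tag{11}$$

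By (10) and (9), it follows that

$$\gamma_t+\delta\le\gamma_{t-1},\qquad \gamma_t+\delta\le\|s_t\|\,r\le2Gr. \tag{12}$$

There is nothing to prove if $\gamma_t=0$. Otherwise $r$ and all earlier gaps are positive by (12), and

$$\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\ \ge\ \frac1{\gamma_t}-\frac1{\gamma_t+\delta}\ =\ \frac{\delta}{\gamma_t(\gamma_t+\delta)}\ \ge\ \frac{\delta}{(2Gr)^2}\ =\ \frac{\lambda}{8G^2}. \tag{13}$$

Summing over iterations $1,\dots,t$, with $\gamma_0=1$, gives the result. $\square$

This proves the theorem of [1] with its logarithm replaced by zero. When $\lambda\ge4G^2$ the logarithm is nonnegative, so the count (2) follows exactly as printed.

### 4.4 The Negative Logarithm

When $\lambda<4G^2$, formula (2) subtracts iterations, which the argument of [1] does not justify. We show that the smaller count nevertheless holds unless $\epsilon$ is close to the initial gap. It suffices to reuse (13) with sharper estimates of $s_t$.

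**Theorem 2.** *If $\epsilon\le0.8$ and $T^*\ge1$, then $\gamma_{T^*}\le\epsilon$. The condition $T^*\ge1$ always holds when $\epsilon\le0.79$.*

*Proof.* Let $\kappa=G^2/\lambda$ and $E=1/\epsilon-1\ge1/4$, and write $T=T^*=\lceil8\kappa E-\log_2(4\kappa)\rceil$. If $\epsilon\le0.79$, then $2E>0.531$. Since $\log_2z\le z/(e\ln2)<0.531z$ for all $z>0$, taking $z=4\kappa$ gives $T\ge1$.

Now assume $T\ge1$ and $\gamma_T>0$. Put $P_t=8\kappa(1/\gamma_t-1)$ for $t\le T$, so that $P_0=0$ and we must show $P_T\ge8\kappa E$. By the computation (13), an iteration with $\gamma_t+\delta\le Lr$ increases $P$ by at least $4G^2/L^2$. Thus every iteration adds at least 1. The first adds at least 4, because $\|s_1\|=\|a_1\|\le G$. If $\kappa\le2$, we conclude that

$$P_T\ge T+3\ge T+\log_2(4\kappa)\ge8\kappa E.$$

Suppose that $\kappa>2$, and let $u=\tilde w_{t-1}$ and $F=\max(1,f(u))$. Comparing the hinge terms one by one gives $R(2u)\le2R(u)$, so $\langle a_t,u\rangle\le R(2u)-R(u)\le R(u)$. As $2\lambda<G^2$, we get

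$$\|s_t\|^2=\|a_t\|^2+2\lambda\Big(\langle a_t,u\rangle+\frac\lambda2\|u\|^2\Big)\le G^2+2\lambda f(u)\le2G^2F^2.$$

Moreover $\gamma_t+\delta\le1$ by (12), and $f(w_t)\le\min(1,f(u))$ by (10). Together with (11), these give

$$F(\gamma_t+\delta)\le\gamma_t+\delta+F-1\le f(u)-v_t+\delta\le\|s_t\|\,r\le\sqrt2\,GFr.$$

We may therefore take $L=\sqrt2\,G$, and every iteration adds at least 2. Using $E\ge1/4$ and $2^\kappa\ge2\kappa$, we obtain

$$P_T\ge2T+2\ge16\kappa E-2\log_2(2\kappa)\ge8\kappa E+2\big(\kappa-\log_2(2\kappa)\big)\ge8\kappa E.\qquad\square$$

## 5 Counterexamples

Neither hypothesis of Theorem 2 can be dropped. Take $d=1$, $N=100$, all $y_i=1$, $x_1=100$, and $x_i=0$ for $i>1$. Then $R(w)=0.99+\max(0,0.01-w)$, and we may take $G=1$.

First let $\lambda=2$. For every $\epsilon\in[0.8,1)$ we have $T^*=\lceil4/\epsilon-5\rceil=0$, although $\gamma_0=1>\epsilon$.

The printed count can also fail when it is positive. Let $\lambda=1/16$ and $\epsilon=0.95$, so that $T^*=\lceil128/19-6\rceil=1$. Here $g_1(w)=w^2/32+\max(0,1-w)$, whose minimum is $v_1=1/32$. Since $f\ge0.99$ everywhere, $\gamma_1\ge0.99-1/32>\epsilon$.

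## 6 Conclusion

The convergence theorem of Do and Artières follows from evaluating two lower bounds at the new minimizer and summing inequality (13). The resulting count holds for all parameters and contains no logarithm. With a sharper estimate of the subgradient, the same inequality also gives the count as printed for every $\epsilon\le0.79$, and that count is false in general from $\epsilon=0.8$ on.
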